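\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Student correlation matrices: the density of states from a monotonicity argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Biroli, Bouchaud and Potters on the density of states of empirical correlation matrices of Student, or general elliptic, variables. On the negative real axis, the solution of the self-consistent equation lies between the smallest and the largest of a family of nearly equal numbers, one of which is the trace of the resolvent. This gives almost sure convergence for any law of the volatility, with no martingale estimate, no truncation and no stability analysis. We then derive the equations for the density, its left edge and its power-law tail. A second extremal argument shows that the Maximum Likelihood estimator has a Mar\v{c}enko-Pastur spectrum.
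\end{abstract}

\maketitle

\section{Introduction}

Suppose that $N$ quantities, such as stock returns, are recorded on $T$ days as vectors $r_1,\dots,r_T\in\mathbb R^N$. Their correlations are usually measured by the Pearson estimator
\be
{\bf E}=\frac1T\sum_{t=1}^T r_t r_t^\top .
\ee
When $N,T\to\infty$ with $T/N\to Q\in(0,\infty)$, the eigenvalues of ${\bf E}$ remain spread out even if the true correlation matrix is the identity. For independent Gaussian data, their density of states (DOS) is the Mar\v{c}enko-Pastur law \cite{MP} of parameter $q=1/Q$.

Biroli, Bouchaud and Potters \cite{BBP} considered data with a common fluctuating volatility, $r_t=\sigma_t\eta_t$. Here the $\eta_t$ are independent standard Gaussian vectors, independent of the $\sigma_t$. We write $v_t=\sigma_t^2$ and assume only that the empirical distribution of $v_1,\dots,v_T$ converges weakly, almost surely, to a probability law $P$ on $[0,\infty)$. This holds for any stationary ergodic volatility, however long its memory. Brackets $\langle\cdot\rangle$ denote averages over $P$. The Student ensemble of index $\mu>2$ corresponds to $v=\overline\mu/s$, where $\overline\mu=\mu/2-1$ and $s$ is a Gamma variable of shape $\mu/2$. The density of $v$ is then
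\be\label{student}
p(v)=\frac{\overline\mu^{\,\mu/2}}{\Gamma(\mu/2)}\,\frac{e^{-\overline\mu/v}}{v^{1+\mu/2}} .
\ee
The main result of \cite{BBP} is the exact DOS of this model, obtained by a formal use of the additivity of the R-transform. That paper also applies the DOS to market data and to Kullback-Leibler entropies, which we do not revisit.

The underlying equation for the resolvent is a case of the general theorem of \cite{MP}, and it has several rigorous proofs \cite{SB,EK,PP,Xie}. The shortest argument that we know is Yaskov's \cite{Yaskov}, written for constant volatility. It replaces the resolvent by its mean using a martingale bound. It then derives an approximate equation for the mean from five resolvent estimates in the complex plane, and identifies the limit by uniqueness in the upper half-plane. With unbounded volatilities, the proof in \cite{PP} (which also allows signed weights and an added deterministic matrix) needs in addition a truncation, its removal, and a separate uniqueness argument.

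We replace these steps by one deterministic inequality, Eq.~(\ref{key}) below, which we have not found in the literature. No approximate equation is written, so there are no remainders to estimate, and the size of the volatilities plays no role. The ingredients are classical. The starting identity (\ref{identity}) is the usual one \cite{SB,Yaskov}. Its use at a real argument, and the monotonicity of the limiting equation, are familiar from the theory of multiuser receivers \cite{TH,TV}. The device of looking at the extreme members of a family of quadratic forms was used for robust estimators in \cite{CPS}.

\section{Wishart-Student matrices: the Pearson estimator}

The result to be proved is expressed through the Blue function
\be
B(x)=\frac1x+\Big\langle\frac{v}{1-qvx}\Big\rangle ,\qquad x\in D=\mathbb C\setminus[0,\infty).
\ee
It is analytic on $D$ for every $P$, because $|v/(1-qvx)|\le Q/\mathrm{dist}(x,[0,\infty))$. The result has three parts.

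{\it (i) Almost surely, the eigenvalue distribution of ${\bf E}$ converges weakly to a non-random probability law $\nu$ on $[0,\infty)$. Its resolvent $G(z)=\int\nu(d\lambda)/(z-\lambda)$ is determined by}
\be\label{blue}
B(G(z))=z,\qquad z\in D .
\ee

{\it (ii) On $(0,\infty)$, $\nu$ has a continuous density $\rho$. For $\lambda>0$, the equation $B(g)=\lambda$ has at most one root with $\im g>0$. If there is none, $\rho(\lambda)=0$. Otherwise this root is $G(\lambda-i0)=G_R+i\pi\rho$, so that}
\begin{align}
\lambda&=\frac{G_R}{G_R^2+\pi^2\rho^2}+\Big\langle\frac{v(1-qvG_R)}{(1-qvG_R)^2+(\pi qv\rho)^2}\Big\rangle ,\label{dos1}\\
\frac1{G_R^2+\pi^2\rho^2}&=\Big\langle\frac{qv^2}{(1-qvG_R)^2+(\pi qv\rho)^2}\Big\rangle .\label{dos2}
\end{align}

{\it (iii) If $Q>1$ and $P(\{0\})=0$, the left edge of $\nu$ is $\lambda_-=\max_{x<0}B(x)>0$. In the Student case, $\rho$ is positive on all of $(\lambda_-,\infty)$, or on all of $(0,\infty)$ if $Q\le1$, and}
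\be\label{tail}
\rho(\lambda)\sim\frac{\overline\mu^{\,\mu/2}}{\Gamma(\mu/2)\,Q^{\mu/2-1}}\;\lambda^{-1-\mu/2},\qquad\lambda\to\infty .
\ee

With $v=\overline\mu/s$ these are Eqs.~(6)--(11) of \cite{BBP}. With $v=1$, $B(g)=\lambda$ is a quadratic equation and gives the Mar\v{c}enko-Pastur law. Only part (i) involves random matrices.

\subsection{The equation for the resolvent}\label{main}

We condition on the volatilities, so that the $v_t$ are fixed numbers. Put $q_N=N/T$ and fix $u>0$. Let ${\bf R}=(u+{\bf E})^{-1}$, and let ${\bf R}_t$ be the same matrix with the term of day $t$ deleted from ${\bf E}$. Consider the $T+1$ numbers
\be
a_0=\frac1N\Tr{\bf R},\qquad a_t=\frac1N\,\eta_t^\top{\bf R}_t\eta_t\quad(1\le t\le T).
\ee
Since ${\bf R}^{-1}={\bf R}_t^{-1}+v_t\eta_t\eta_t^\top/T$, we have ${\bf R}_t\eta_t=(1+q_Nv_ta_t)\,{\bf R}\eta_t$. The normalized trace of $(u+{\bf E}){\bf R}={\bf 1}$ therefore reads
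\be\label{identity}
1=ua_0+\frac1T\sum_{t=1}^T\frac{v_ta_t}{1+q_Nv_ta_t}.
\ee

The right-hand side is nondecreasing in each of $a_0,\dots,a_T\ge0$. Call $F_N(a)$ its value when all of them equal $a$, so that $F_N(\min_t a_t)\le1\le F_N(\max_t a_t)$. The function $F_N$ increases strictly from $0$ to $\infty$, so $F_N(m_N)=1$ has a unique, non-random root $m_N$. This root lies between the smallest and the largest of $a_0,\dots,a_T$. Hence, for every sample,
\be\label{key}
\boxed{\;|a_0-m_N|\le\max_{1\le t\le T}|a_t-a_0|\;}
\ee

The right-hand side of (\ref{key}) tends to zero almost surely. Indeed, ${\bf R}_t-{\bf R}$ has rank at most one and satisfies $0\preceq{\bf R}_t-{\bf R}\preceq{\bf 1}/u$, so
\be\label{rank}
0\le\frac1N\Tr{\bf R}_t-a_0\le\frac1{uN}.
\ee
Moreover ${\bf R}_t$ is independent of $\eta_t$. In its eigenbasis,
\be
a_t-\frac1N\Tr{\bf R}_t=\frac1N\sum_{i=1}^N c_i(\xi_i^2-1),\qquad 0\le c_i\le1/u,
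\ee
where, given ${\bf R}_t$, the $\xi_i$ are independent standard Gaussians. This average of independent centred variables has sixth moment $O(N^{-3})$. The probability that it exceeds $\epsilon$ in absolute value for some $t$ is thus $O(N^{-2})$, and the Borel-Cantelli lemma applies.

Finally, for each $a>0$,
\be
F_N(a)\longrightarrow F(a)=ua+\Big\langle\frac{va}{1+qva}\Big\rangle ,
\ee
because the integrand is bounded and continuous in $v$, and replacing $q_N$ by $q$ changes it by at most $|1/q_N-1/q|$. As $F$ is also continuous and strictly increasing, $m_N$ converges to the unique positive root $m(u)$ of $F=1$. By (\ref{key}), $a_0\to m(u)$ almost surely.

This proves (i), up to the usual passage from transforms to measures, which goes as follows. Almost surely the convergence holds for all rational $u>0$. Every vague limit point $\nu$ of the eigenvalue distributions then satisfies $\int\nu(d\lambda)/(u+\lambda)=m(u)$ for these $u$. This determines $\nu$, by analytic continuation and Stieltjes inversion. Its mass is $\lim_{u\to\infty}um(u)=1$, by dominated convergence in $F(m)=1$, since $m\le1/u$. So the eigenvalue distributions converge weakly to $\nu$. The equation $F(m(u))=1$ is Eq.~(\ref{blue}) at $z=-u$, and it extends analytically to $D$ because $G$ maps $D$ into itself.

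\subsection{The density on the real axis}

The boundary values of $G$ were studied in general by Silverstein and Choi \cite{SC}. For our purposes the Cauchy-Schwarz argument known from that work and from \cite{Biane} is enough. Put $h_x=\sqrt q\,vx/(1-qvx)$. For $x,y\in D$, direct computation gives
\be\label{two}
xB(x)=1+\sqrt Q\,\langle h_x\rangle,\qquad
B(x)-B(y)=\Big(\frac1x-\frac1y\Big)\big(1-\langle h_xh_y\rangle\big).
\ee
Let $\im x>0$. The choice $y=\bar x$ shows that $\langle|h_x|^2\rangle<1$ if $\im B(x)<0$, and that $\langle|h_x|^2\rangle=1$ if $B(x)$ is real.

Now let $\im z<0$, so that $\im G(z)>0$. Two distinct roots of $B=z$ in the upper half-plane would satisfy $\langle h_xh_y\rangle=1$, which the Cauchy-Schwarz inequality forbids. Thus {\it $G(z)$ is the only root of $B=z$ in the upper half-plane}. The first identity in (\ref{two}) also gives
\be\label{bound}
|zG(z)|\le1+\sqrt Q .
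\ee

Let $z$ tend to $\lambda>0$ from the lower half-plane. Suppose first that $B(g)=\lambda$ with $\im g>0$. By the open mapping theorem, $B=z$ has a root tending to $g$, and this root must be $G(z)$. Hence $G(z)\to g$, and $g$ is unique. If there is no such $g$, every limit point of the bounded quantity $G(z)$ is real, so $\im G(z)\to0$. In both cases $\im G(z)$ has a limit $\pi\rho(\lambda)$, whatever the path of approach. Therefore $\rho$ is continuous, and by Stieltjes inversion it is the density of $\nu$ on $(0,\infty)$. Eqs.~(\ref{dos1}) and (\ref{dos2}) are the real and imaginary parts of $B(g)=\lambda$. This proves (ii).

\subsection{Left edge and right tail}

Assume $P(\{0\})=0$. For $x<0$, Eq.~(\ref{two}) gives $B'(x)=(\langle h_x^2\rangle-1)/x^2$. As $x$ goes from $-\infty$ to $0$, the quantity $\langle h_x^2\rangle$ decreases strictly from $Q$ to $0$. Also $B(-\infty)=0$ and $B(0^-)=-\infty$. If $Q\le1$, $B$ is therefore negative on the negative axis. If $Q>1$, it rises to a maximum $\lambda_->0$ at the unique point $x_-<0$ where $\langle h_x^2\rangle=1$, and then decreases.

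In the latter case, each $\lambda<\lambda_-$ equals $B(x)$ for one $x\in(x_-,0)$, and $B'(x)<0$. The local inverse of $B$ at $\lambda$ sends nearby points of the lower half-plane into the upper one, so it coincides there with $G$. This inverse is analytic, and real on the real axis, so $\nu$ has no mass near $\lambda$. Since $G'=1/B'(G)$ diverges as $\lambda\uparrow\lambda_-$, the point $\lambda_-$ belongs to the support. It is thus the left edge.

We turn to the Student case, and first note that
\be\label{small}
xB(x)\to1\quad\text{if $x\to0$ with }\langle|h_x|^2\rangle\le1 .
\ee
Indeed, $h_x$ tends to zero for each $v$ and is bounded in $L^2(P)$, so $\langle h_x\rangle\to0$.

Suppose that $\rho(\lambda)=0$ for some $\lambda>0$, and let $x\in\mathbb R$ be a limit point of $G(\lambda-i\epsilon)$ as $\epsilon\downarrow0$. By (\ref{small}), $x\ne0$. By Fatou's lemma, $\langle h_x^2\rangle\le1$. This excludes $x>0$, since the integral then diverges at $v=Q/x$. So $x<0$ and $\lambda=B(x)$, which requires $Q>1$ and $\lambda\le\lambda_-$. Hence the DOS has no gap and no right edge.

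Now let $\lambda\to\infty$ and $g=G_R+i\pi\rho$. By (\ref{bound}) and (\ref{small}), $\lambda g\to1$. Writing $Q/g=\alpha-i\beta$, we obtain $\alpha\sim Q\lambda$, $\beta\sim\pi Q\lambda^2\rho$ and $\beta/\alpha\to0$. The condition $\langle|h_g|^2\rangle=1$ becomes
\be
1=Q\int_0^\infty\frac{v^2p(v)\,dv}{(v-\alpha)^2+\beta^2}.
\ee
Fix a small $\delta>0$. The region $|v-\alpha|>\delta\alpha$ contributes $o(1)$ by dominated convergence, since there $v/|v-\alpha|\le1+1/\delta$. In the remaining region $v^2p(v)=\alpha^2p(\alpha)(1+O(\delta))$, and the Lorentzian integrates to $(2/\beta)\arctan(\delta\alpha/\beta)\sim\pi/\beta$. As $\delta$ is arbitrary, $\beta\sim\pi Q\alpha^2p(\alpha)$. Thus $\rho(\lambda)\sim Q^2p(Q\lambda)$, which is Eq.~(\ref{tail}) and completes the proof of (iii). Related results are known for the integrated tail \cite{CCH}, and for the density in an explicitly solvable case \cite{MM}.

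\subsection{Non-Gaussian variables}

The Gaussian law of the $\eta_t$ can be replaced by the hypothesis of \cite{Yaskov}. Let them be independent copies of a vector $\eta\in\mathbb R^N$ such that, for every $\epsilon>0$,
\be\label{quad}
\sup_{0\preceq{\bf A}\preceq{\bf 1}}\mathrm{Prob}\big(|\eta^\top{\bf A}\eta-\Tr{\bf A}|>\epsilon N\big)\longrightarrow0 .
\ee
This holds, for example, when the components of $\eta$ are independent, centred, of unit variance and drawn from a fixed law \cite[Prop.~2.1]{Yaskov}.

Let $k$ be the number of days with $|a_t-a_0|>\epsilon$. By (\ref{rank}) and (\ref{quad}), its mean is $o(N)$. Each day contributes between $0$ and $1/N$ to (\ref{identity}). Therefore $F_N(a_0+\epsilon)\ge1-k/N$ and, when $a_0>\epsilon$, $F_N(a_0-\epsilon)\le1+k/N$. Since $F_N'\ge u$, Eq.~(\ref{key}) is replaced by
\be
|a_0-m_N|\le\epsilon+\frac{k}{uN}.
\ee
So $a_0\to m(u)$ in mean, and (i) holds in probability.

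For almost sure convergence in this generality we do use the bounded differences inequality \cite{McD}. It states that a function of $T$ independent variables, which moves by at most $c$ when one of them is changed, deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2/(Tc^2)}$. By (\ref{rank}) it applies to $a_0$ with $c=1/(uN)$, and the bound is summable in $N$.

The condition $|\eta|^2/N\to1$ suggested in \cite{BBP} is not sufficient by itself. If $v=1$ and $\eta$ is $\pm\sqrt N$ times a uniformly chosen basis vector, then ${\bf E}$ is diagonal and its DOS is a rescaled Poisson law.

\section{The Maximum Likelihood estimator}

We return to Gaussian $\eta_t$, and take $Q>1$ and all $v_t>0$. The Student Maximum Likelihood estimator is a positive definite solution of
\be\label{mle}
{\bf E}^*=\frac1T\sum_t w_t\,\eta_t\eta_t^\top,\qquad
w_t=\frac{(N+\mu)\,v_t}{\mu+d_t},\qquad d_t=r_t^\top({\bf E}^*)^{-1}r_t
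\ee
(see \cite{KT} for its existence). It is argued in \cite{BBP} that its spectrum is Mar\v{c}enko-Pastur up to a scale factor. We prove the following.

{\it For fixed $\mu\ge0$ and any positive definite solution of (\ref{mle}), the eigenvalue distribution of $N{\bf E}^*/\Tr{\bf E}^*$ converges almost surely to the Mar\v{c}enko-Pastur law.}

For $\mu=0$, which is Tyler's estimator, Zhang, Cheng and Singer \cite{ZCS} proved a stronger statement in operator norm. They invert a $T\times T$ Hessian and solve for the weights by a fixed point theorem. We take from them the idea of comparing the weights through the projector $\Pi$ below, and of bounding most of its entries from below. For the DOS, however, it suffices to examine the day of largest weight.

Let ${\bf W}=T^{-1}\sum_t\eta_t\eta_t^\top$ and $\Pi_{st}=\eta_s^\top{\bf W}^{-1}\eta_t/T$. The matrix $\Pi$ is the orthogonal projector onto a uniformly distributed $N$-dimensional subspace of $\mathbb R^T$. Let $t$ be a day whose weight $w=w_t$ is maximal. Apply the inequality $y^\top{\bf A}^{-1}y\ge2y^\top b-b^\top{\bf A}b$, valid for positive definite ${\bf A}$, to ${\bf A}={\bf E}^*/w$, $y=\eta_t/\sqrt T$ and $b={\bf W}^{-1}y$. This gives
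\be
\frac{N+\mu}{T}\,\frac{d_t}{\mu+d_t}\ \ge\ 2\Pi_{tt}-\sum_s\frac{w_s}{w}\,\Pi_{st}^2 .
\ee
Since $\sum_s\Pi_{st}^2=\Pi_{tt}$, it follows that
\be\label{maxp}
\sum_s\Big(1-\frac{w_s}{w}\Big)\Pi_{st}^2\ \le\ \frac{N+\mu}{T}-\Pi_{tt},
\ee
and every term on the left is nonnegative.

For a fixed index $t$, $\Pi_{tt}$ has the law of $\sum_{i\le N}\xi_i^2/\sum_{i\le T}\xi_i^2$, with independent standard Gaussians $\xi_i$. It is thus within any given distance of $q$, except with probability exponentially small in $N$. The vector $(\Pi_{st})_{s\ne t}$ has squared length $\Pi_{tt}(1-\Pi_{tt})$ and, by rotation invariance, the direction of a standard Gaussian vector $\zeta\in\mathbb R^{T-1}$. Fix $\delta\in(0,1)$ and note that $\mathrm{Prob}(|\zeta_s|<\delta)<0.8\,\delta$. Except with exponentially small probability, $|\zeta|^2\le2T$ and at most $\delta T-1$ components of $\zeta$ have modulus below $\delta$.

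By a union bound over $t$ and the Borel-Cantelli lemma, almost surely $\max_t|\Pi_{tt}-q|\to0$, and for all large $N$ and every $t$,
\be
\Pi_{st}^2\ge\frac{q(1-q)\,\delta^2}{4T}\quad\text{for all but at most $\delta T$ values of $s$.}
\ee
The right-hand side of (\ref{maxp}) therefore tends to zero, and $\Delta=T^{-1}\sum_s(1-w_s/w)$ is at most $\delta+o(1)$. As $\delta$ is arbitrary, $\Delta\to0$.

The matrix ${\bf W}-{\bf E}^*/w$ is positive semidefinite, and its normalized trace is at most $\Delta\max_s|\eta_s|^2/N\to0$. So the ordered eigenvalues of ${\bf E}^*/w$ lie below those of ${\bf W}$, and their average difference vanishes. By Sec.~\ref{main} with $v=1$, the DOS of ${\bf W}$ is Mar\v{c}enko-Pastur, and so is that of ${\bf E}^*/w$. Finally, $\Tr{\bf W}/N\to1$ gives $\Tr{\bf E}^*/(Nw)\to1$, which proves the claim.

The scale factor can also be found. For $\mu>0$, multiplying (\ref{mle}) by $({\bf E}^*)^{-1}$ and taking the trace gives $T^{-1}\sum_tw_t/v_t=1$. By the Cauchy-Schwarz inequality,
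\be
0\le\frac1T\sum_t\frac1{v_t}-\frac1w\le\Big(\frac{\Delta}{T}\sum_t\frac1{v_t^2}\Big)^{1/2}.
\ee
For a stationary ergodic volatility with marginal (\ref{student}), this yields $w\to1/\langle1/v\rangle=1-2/\mu$.

\section{Conclusion}

For elliptic data, the convergence of the DOS to the law found in \cite{BBP} follows from one exact identity, its monotonicity, and the law of large numbers for Gaussian quadratic forms. The bound (\ref{key}) is deterministic and uniform in the volatilities, which is why heavy tails and long memory need no separate treatment. The equations for the density, the left edge and the power-law tail then follow from the two identities (\ref{two}). For the Maximum Likelihood estimator, one inequality at the day of largest weight shows that almost all days carry nearly the same weight, so that the Mar\v{c}enko-Pastur law is restored.

\end{document}
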